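# A Harmonic Measure Is the Exact Activation Threshold for Identical Linear Protocols in Open Multi-Agent Systems with Repelling Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** As agents enter and leave an open multi-agent system (OMAS), its network may pass through modes with repelling edges. A static protocol is known to track a leader if cooperative modes occupy a large enough share of the time. We determine the share that is actually needed. The agents are identical, controllable, observable and not asymptotically stable. The modes come from uniformly bounded families of signed digraphs closed under relabelling and replication, and the average dwell time is any positive number. Suppose that a designated family of modes is guaranteed a fraction $\theta>0$ of the time. Then some linear protocol common to all followers achieves size-independent tracking if and only if $\theta>\omega$, where $\omega$ is a harmonic measure determined by the grounded Laplacians. If $\theta\le\omega$, arbitrarily small perturbations can make the error unbounded under every such protocol, whatever its order, gains or time dependence. We compute $\omega$ for unit weights, bounded in-degree and the maximum norm. When each agent may have at least two cooperative and one repelling incoming edge, the critical activation time ratio grows exponentially with the depth of the spanning trees. In contrast, a nonlinear protocol using a common clock and neighbour messages tracks in the maximum norm for every $\theta>0$, provided the designated modes are cooperative and uniformly invertible.

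**Keywords:** Open multi-agent systems, switched systems, repelling interactions, fundamental limitations, harmonic measure.

## 1. Introduction

In an open multi-agent system (OMAS), the membership of the network changes during operation (Hendrickx and Martin, 2016; Franceschelli and Frasca, 2021). A protocol must therefore be chosen before the size and the topology of the network are known. Some topologies may contain faulty or malicious links that push agents apart. These *repelling* interactions (Shi et al., 2019) can be more harmful than lost links, because the feedback that normally reduces the error now amplifies it. A basic question is how much of the time they can be tolerated.

Xue et al. (2022) modelled OMASs as switched systems of varying dimension. Xue, Xiong and Song (2025), whose work is the starting point of this paper, added a leader, repelling edges and non-vanishing perturbations. For a static protocol and finitely many modes, they proved ultimately bounded tracking under an average dwell time (ADT) condition and a lower bound on the activation time ratio of stabilizing to destabilizing modes. Conditions of this kind go back to Hespanha and Morse (1999) and Zhai et al. (2001). Other sufficient conditions cover switching repelling Laplacians on a fixed vertex set (Fontan et al., 2023), open networks with opposing interactions (Sekercioglu et al., 2026), and unstable agents on undirected cooperative networks (Chen et al., 2026). Known limits on whole classes of protocols concern other quantities, such as coherence and averaging error (Tegling et al., 2019; Monnoyer de Galland and Hendrickx, 2023). These works leave open whether the ratio condition is an artefact of the protocol or a real obstruction.

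We answer this question. The contributions are the following.

1. For identical linear protocols, under Assumptions 1–3 below, we give a necessary and sufficient condition (Theorem 1). The critical activation time ratio is $\omega/(1-\omega)$, where $\omega$ is a harmonic measure. It does not depend on the agent dynamics, the dwell time or the size of the migration jumps. Necessity covers dynamic, time-varying, sampled and communicating protocols.
2. In the maximum norm, for cooperative and uniformly invertible designated modes, we construct a nonlinear protocol that works for any prescribed positive ratio and positive ADT (Theorem 2). It uses a clock and neighbour messages, both of which are also allowed to the linear protocols.
3. We evaluate $\omega$ for unit-weight digraphs with bounded in-degree and spanning-tree depth, in the maximum norm (Proposition 1). For cooperative in-degree at most 3 and depth at most 5, modes with one repelling edge per agent defeat every identical linear protocol if they may be active 0.6% of the time.

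Several of the tools have earlier sources. Potential theory is a standard way to analyse polynomial iterations (Driscoll et al., 1998), and polynomial filters have been used to accelerate consensus (Kokiopoulou and Frossard, 2009). Boyd and Desoer (1985) derived feedback limitations from subharmonicity in the frequency variable. Here there is one complex variable for each switching interval, and the inequality we need is a variant of the cross theorem of Jarnicki and Pflug (2010). Power means, which drive our nonlinear protocol, appear in consensus design in Bauso et al. (2006).

Section 2 gives the model and defines $\omega$. Section 3 contains the main results. Section 4 works out two examples, and Section 5 concludes.

*Notations:* An exponent $r\in[1,\infty]$ is fixed, and $\|\cdot\|$ denotes the $r$-norm of complex vectors and the induced matrix norm. Thus $\|v\otimes x\|=\|v\|\|x\|$ and $\|Z\otimes M\|\le\|Z\|\|M\|$. On stacked vectors we write $Z$ for $Z\otimes I$ and $A$ for $I\otimes A$. The spectral abscissa of $A$ is $\alpha(A)$, and $\mathbf 1$ is the vector of ones. The closed disc with centre $c$ and radius $R$ is $\mathbb D(c,R)$. For compact $\Lambda\subset\mathbb C$, $\widehat\Lambda$ is the union of $\Lambda$ and the bounded components of its complement.

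## 2. Preliminaries

### 2.1 System formulation

**1) Topology setting:** A *mode* is a signed digraph without self-loops on a leader $0$ and a finite nonempty set of followers. The edge from follower $j$ to follower $i$ has weight $a_{ij}\in\mathbb R$. The edge from the leader to $i$ has weight $d_i\in\mathbb R$, and the leader has no incoming edges. We identify the mode with its grounded repelling Laplacian $Z$:
$$Z_{ij}=-a_{ij}\quad(i\ne j),\qquad Z_{ii}=d_i+\sum_j a_{ij}.$$
A mode is *cooperative* if all its weights are nonnegative.

Let $\mathcal P$ be the family of modes that can occur. Let $\mathcal P_s\subseteq\mathcal P$ be a nonempty family of *designated* modes, typically cooperative modes with a spanning tree rooted at the leader. Both families may be infinite.

**Assumption 1.** $\bar z:=\sup_{Z\in\mathcal P}\|Z\|<\infty$.

**Assumption 2.** Each of $\mathcal P_s$ and $\mathcal P$ is closed under relabelling the followers and under replication $Z\mapsto I_m\otimes Z$, $m\ge1$.

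**Remark 1.** For $r=\infty$, Assumption 1 says that the absolute in-degrees are bounded. Assumption 2 expresses openness: if a group of followers may be attached to the leader, so may several copies of it. It is used only for the impossibility results.

**2) Agent dynamics:** The leader and the followers obey
$$\dot\xi_0=A\xi_0,\qquad \dot\xi_i=A\xi_i+Bu_i+h_i. \tag{1}$$
The stacked perturbation $h$ is piecewise continuous, with $\|h(t)\|\le\bar h$. The tracking errors $\varepsilon_i=\xi_i-\xi_0$ are stacked into $\varepsilon$.

**Assumption 3.** $(A,B)$ is controllable, $(C,A)$ is observable, and $\alpha(A)\ge0$.

Follower $i$ has a controller state $\eta_i$. In mode $Z$ it receives
$$y_i=\sum_jZ_{ij}C\varepsilon_j,\qquad z_i=\sum_jZ_{ij}\eta_j. \tag{2}$$
Here $y_i$ is the usual signed sum of relative outputs. The signal $z_i$ consists of messages sent over the same links, as in the collaborative protocols of Nojavanzadeh et al. (2020). Followers are not told the current mode.

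With $\zeta_i=(\eta_i,y_i,z_i)$, a *linear protocol* is
$$u_i=K(t)\zeta_i,\qquad \dot\eta_i=F(t)\zeta_i,\qquad \eta_i(t)=J(t)\zeta_i(t^-)\ \text{ for }t\in\mathcal R. \tag{3}$$
The real matrices $K,F,J$ and the locally finite set $\mathcal R$ of reset times are the same for all followers. The functions $K$ and $F$ are piecewise continuous and locally bounded. The dimension of $\eta_i$ is any finite number. The protocol is *time-invariant* if $K,F$ are constant and $\mathcal R=\emptyset$. Xue et al. (2025) treat $B=C=I$, $r=2$ and $u_i=\varrho y_i$.

The mode is piecewise constant, and all signals are right-continuous. At a switching instant $t_k$, followers may leave or join, and the errors may jump in any way that satisfies
$$\|\varepsilon(t_k)\|\le\mu\|\varepsilon(t_k^-)\|+\bar\Phi, \tag{4}$$
where $\mu\ge1$ is given. Remaining followers keep their controller states. Newcomers, and all followers at time $0$, start with $\eta_i=0$. If a reset coincides with a switching, the reset is executed first.

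An *evolution* is a choice of initial errors, modes, migrations, jumps and perturbation.

### 2.2 Related concepts

Let $N(s,t)$ be the number of switchings in $(s,t]$. Let $T_s(s,t)$ be the time spent in $\mathcal P_s$ during $[s,t]$.

**Definition 1.** Let $\theta\in(0,1]$ and $\tau>0$. A protocol *achieves $(\theta,\tau)$-tracking* if, for all $N_0,T_0\ge0$, there are $c,\gamma>0$ with the following property. Every evolution with
$$N(s,t)\le N_0+\frac{t-s}{\tau},\qquad T_s(s,t)\ge\theta(t-s)-T_0\qquad(0\le s\le t) \tag{5}$$
satisfies
$$\|\varepsilon(t)\|\le ce^{-\gamma t}\|\varepsilon(0)\|+cH\quad(t\ge0),\qquad H:=\bar h+\bar\Phi. \tag{6}$$

The activation time ratio corresponding to $\theta$ is $\theta/(1-\theta)$. Estimate (6) gives ultimately bounded tracking, and asymptotic tracking when $H=0$. Its constants do not depend on the number of agents.

The *spectral set* of $\mathcal P$ is
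$$\Lambda=\Big\{\lambda\in\mathbb C:\ \inf_{Z\in\mathcal P}\ \inf_{\|v\|=1}\|Zv-\lambda v\|=0\Big\}.$$
The set $\Lambda_s\subseteq\Lambda$ is defined in the same way from $\mathcal P_s$.

The set $\Lambda$ is the spectrum of the element $(Z)_{Z\in\mathcal P}$ in the Banach algebra of bounded families of matrices. Hence it is compact and nonempty. It is symmetric about the real axis because the modes are real. The spectral mapping theorem and Gelfand's formula give, for every polynomial $p$,
$$\lim_{k\to\infty}\ \sup_{Z\in\mathcal P}\|p(Z)^k\|^{1/k}=\max_\Lambda|p|. \tag{7}$$
The same statements hold for $\mathcal P_s$ and $\Lambda_s$.

For $\delta>0$, let $E_\delta=\{\operatorname{dist}(\cdot,\Lambda_s)\le\delta\}$. Let $U_\delta$ be the complement of the unbounded component of $\{\operatorname{dist}(\cdot,\Lambda)\ge2\delta\}$. Then $U_\delta$ is a bounded open set containing $E_\delta$. Its complement is connected, so its components are simply connected. Its boundary points are at distance $2\delta$ from $\Lambda$.

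Every boundary point of $U_\delta\setminus E_\delta$ lies on a nondegenerate continuum in the complement, and is therefore regular for the Dirichlet problem. (See Ransford (1995) for the potential theory used here.) So there is a unique continuous $w_\delta:\mathbb C\to[0,1]$ that equals $1$ on $E_\delta$, vanishes outside $U_\delta$, and is harmonic on $U_\delta\setminus E_\delta$.

**Definition 2.** The *harmonic measure* of the pair $(\mathcal P_s,\mathcal P)$ is $\omega=\inf_{\delta>0}w_\delta(0)$.

**Remark 2.** By Kakutani's formula, $w_\delta(0)$ is the probability that planar Brownian motion started at $0$ reaches $E_\delta$ before leaving $U_\delta$. As $\delta\downarrow0$, these events decrease, while $E_\delta\downarrow\Lambda_s$ and $U_\delta\downarrow\widehat\Lambda$. By continuity of the paths,
$$\omega=\Pr\{\text{Brownian motion from }0\text{ reaches }\Lambda_s\text{ while staying in }\widehat\Lambda\}. \tag{8}$$

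## 3. Main results

The first lemma shows that above $\omega$ there is a polynomial whose contraction in the designated modes outweighs its expansion in the others.

**Lemma 1.** *Under Assumption 1, let $\omega<\theta\le1$. There are a real polynomial $p$ with $p(0)=1$ and numbers $0<a<1\le b$ such that*
$$\sup_{Z\in\mathcal P_s}\|p(Z)\|\le a,\qquad \sup_{Z\in\mathcal P}\|p(Z)\|\le b,\qquad a^\theta b^{1-\theta}<1. \tag{9}$$

**Proof.** It suffices to find a complex polynomial $p_0$ and numbers $a_0>0$, $b_0\ge1$ with
$$p_0(0)=1,\quad \max_{\Lambda_s}|p_0|<a_0,\quad \max_\Lambda|p_0|<b_0,\quad a_0^\theta b_0^{1-\theta}<1. \tag{10}$$
Indeed, by symmetry of the spectral sets and (7), the real polynomial $p(\lambda)=\big(p_0(\lambda)\overline{p_0(\bar\lambda)}\big)^k$ then satisfies (9) for large $k$, with $a=a_0^{2k}$ and $b=b_0^{2k}$.

Choose $\delta$ with $w_\delta(0)<\theta$, and drop the subscript $\delta$. By Runge's theorem, functions holomorphic on $U$ are locally uniform limits of polynomials.

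If $0\notin U$, approximate $1/\lambda$ on $\Lambda$ by a polynomial $p_1$. Then $p_0=1-\lambda p_1$ satisfies (10) with $a_0=1/2$ and $b_0=1$.

Now let $0$ lie in a component $U_0$ of $U$. Note that $0\notin E$, since $w(0)<1$. On $U_0$, the function $w$ is superharmonic, is harmonic off $\partial E$, and has zero boundary values. The Riesz decomposition gives
$$w(\lambda)=\int-\ln|\psi_c(\lambda)|\,d\nu(c),\qquad\lambda\in U_0.$$
Here $\nu$ is a finite nonnegative measure on the compact set $\partial E\cap U_0$. The map $\psi_c$ is a conformal map of $U_0$ onto the unit disc with $\psi_c(c)=0$.

The compact set $S=(\Lambda_s\cap U_0)\cup\{0\}$ is disjoint from $\partial E$. So the integrand, which is the Green function of $U_0$, is uniformly continuous on $S\times(\partial E\cap U_0)$. Choose $\sigma>0$ with $w(0)+\sigma<\theta(1-\sigma)$. Approximating $\nu$ by point masses with rational weights, we obtain an integer $n\ge1$ and a finite, possibly empty, list of points $c_j$ such that
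$$\Big|w+\frac1n\sum_j\ln|\psi_{c_j}|\Big|\le\sigma\quad\text{on }S.$$

Put $f=\prod_j\psi_{c_j}$ on $U_0$ and $f=0$ on $U\setminus U_0$. Then $f/f(0)$ is holomorphic on $U$ and equals $1$ at $0$. Its modulus is at most
$$b_1=e^{n(w(0)+\sigma)}\ \text{ on }\Lambda,\qquad a_1=b_1e^{-n(1-\sigma)}\ \text{ on }\Lambda_s.$$
By the choice of $\sigma$, $a_1^\theta b_1^{1-\theta}<1$. Approximate $f/f(0)$ by a polynomial on $\Lambda\cup\{0\}$ and normalize it at $0$. This gives (10) with $a_0,b_0$ slightly larger than $a_1,b_1$. ∎

The next lemma goes in the opposite direction and will select the destabilizing switching signal. For $\varphi\in[0,1)$, define the pattern
$$\chi_k(\varphi)=\lfloor k\theta+\varphi\rfloor-\lfloor(k-1)\theta+\varphi\rfloor\in\{0,1\},\qquad k\ge1.$$
Any $l$ consecutive entries contain at least $\theta l-1$ ones. Also, $\int_0^1\chi_k(\varphi)\,d\varphi=\theta$ for every $k$.

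**Lemma 2.** *Under Assumption 1, let $0<\theta\le\omega$. Let $\Psi:\mathbb C^L\to[0,\infty)$ be continuous, with $\Psi(0)>0$ and $\ln\Psi$ plurisubharmonic. Then there are $\varphi\in[0,1)$ and $\lambda\in\Lambda^L$ such that*
$$\Psi(\lambda)\ge\Psi(0),\qquad \lambda_k\in\Lambda_s\ \text{ whenever }\chi_k(\varphi)=1.$$

**Proof.** Fix $\delta>0$ and drop it from the notation. For $s\in[0,1]^L$, put
$$M(s)=\max\{\ln\Psi(\lambda):\ \lambda\in\overline U^{\,L},\ w(\lambda_k)\ge s_k\text{ for all }k\}.$$
The feasible set is compact. It contains the interior of $E^L$, on which $\ln\Psi$ cannot be identically $-\infty$. So $M$ is bounded, and by compactness it is upper semicontinuous.

*Step 1: $M$ is convex.* Consider a segment $s(t)=s^0+te$, $0\le t\le1$, in the cube, and write $m(t)=M(s(t))$. Fix $t^*\in(0,1)$ and a maximizer $\lambda^*$ for $s(t^*)$. Let
$$\mathcal I=\{k:\ e_k\ne0,\ w(\lambda_k^*)=s_k(t^*)\}.$$

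For $k\in\mathcal I$ we have $0<w(\lambda_k^*)<1$, so $w$ is harmonic near $\lambda_k^*$. It is not constant there. Otherwise it would be constant on a component of $U\setminus E$, whose boundary values are $0$ or $1$. Hence there are an integer $n_k\ge1$ and a local holomorphic coordinate $\psi_k$ vanishing at $\lambda_k^*$ such that
$$w=s_k(t^*)+\operatorname{Re}\psi_k^{n_k}.$$

Let $n=\prod_{k\in\mathcal I}n_k$. For small $z\in\mathbb C$, define the holomorphic curve
$$\lambda_k(z)=\psi_k^{-1}\big(e_k^{1/n_k}z^{n/n_k}\big)\quad(k\in\mathcal I),\qquad \lambda_k(z)=\lambda_k^*\quad(k\notin\mathcal I),$$
with any choice of the roots $e_k^{1/n_k}$.

This curve is feasible for $s(t^*+\operatorname{Re}z^n)$. For $k\in\mathcal I$ the constraint holds with equality. For $k\notin\mathcal I$ it is either unchanged or was strict at $z=0$. Since $\ln\Psi(\lambda(z))$ is subharmonic,
$$m(t^*)\le\frac1{2\pi}\int_0^{2\pi}m(t^*+\sigma^n\cos n\beta)\,d\beta\quad\text{for all small }\sigma>0. \tag{11}$$

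Subtract from $m$ the affine function that agrees with it at $0$ and $1$. The difference is upper semicontinuous and satisfies (11). If its maximum were positive, its largest maximizer would be an interior point at which (11) fails. Thus $m$ lies below its chord, and $M$ is convex.

*Step 2: averaging over patterns.* Since $w(0)\ge\omega\ge\theta>0$, the point $\lambda=0$ is feasible for $\theta\mathbf 1$. The vector $\chi(\varphi)=(\chi_1,\dots,\chi_L)$ takes finitely many values and has mean $\theta\mathbf 1$. By convexity,
$$\ln\Psi(0)\le M(\theta\mathbf 1)\le\int_0^1M(\chi(\varphi))\,d\varphi.$$
So there are $\varphi$ and $\lambda\in\overline U^{\,L}$ with $\Psi(\lambda)\ge\Psi(0)$ and with $w(\lambda_k)=1$ whenever $\chi_k(\varphi)=1$.

*Step 3: removing $\delta$.* Apply the maximum principle in one variable at a time. Without decreasing $\Psi$, we can move $\lambda_k$ to the boundary of $\{w=1\}$ if $\chi_k=1$, and to $\partial U$ otherwise. The boundary of $\{w=1\}$ lies in $E$, by the strong maximum principle for $w$. Thus $\lambda_k$ is within $\delta$ of $\Lambda_s$ if $\chi_k=1$, and within $2\delta$ of $\Lambda$ in every case. Let $\delta\to0$ along a sequence on which the pattern is constant and $\lambda$ converges. ∎

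**Remark 3.** Step 1 is a several-variable form of Hadamard's three-circles theorem. Jarnicki and Pflug (2010) study sets on which a prescribed number of coordinates lie in smaller sets, and describe their envelopes by sums of relative extremal functions. Lemma 2 is a variant of that principle. We proved it directly because we need arbitrary compact sets and patterns that respect (5).

Two of our protocols work in *cycles* $[jT,(j+1)T]$ and reset $\eta$ to zero at the end of each cycle. Write $e_j=\|\varepsilon(jT)\|$ and $\nu_j=N(jT,(j+1)T)$.

**Lemma 3.** *Let $0<a<1\le b$ and $a^\theta b^{1-\theta}<1$. Suppose that for each $T\in(0,1]$ we have a protocol and a number $\Gamma=\Gamma(T)\ge1$, bounded by a polynomial in $1/T$, such that in every evolution:*

- *(C1) $\|\varepsilon(t)\|\le\Gamma^{1+\nu_j}(e_j+H)$ throughout cycle $j$.*
- *(C2) If $\nu_j=0$, then $e_{j+1}\le b\,e^{\|A\|T}e_j+\Gamma H$. If the mode is also in $\mathcal P_s$, the same holds with $a$ in place of $b$.*

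*Then, for every $\tau>0$, the protocol achieves $(\theta,\tau)$-tracking when $T$ is small enough.*

**Proof.** We have $e_{j+1}\le g_je_j+\Gamma^{1+\nu_j}H$. Here $g_j$ is the factor in (C2) if $\nu_j=0$, and $g_j=\Gamma^{2\nu_j}$ otherwise.

Take $L$ consecutive cycles. By (5), they contain $\nu\le N_0+LT/\tau$ switchings. The number $G$ of these cycles that have no switching and a designated mode satisfies $G\ge\theta L-T_0/T-\nu$. Therefore
$$\prod g_j\le e^{\|A\|LT}a^Gb^{L-G}\Gamma^{2\nu}\le c_1e^{L\beta(T)},$$
where $c_1$ is independent of $L$ and of the evolution, and
$$\beta(T)=\ln(a^\theta b^{1-\theta})+T\|A\|+\frac T\tau\ln\frac{\Gamma^2b}{a}.$$

Since $T\ln\Gamma(T)\to0$, we have $\beta(T)<0$ for small $T$, whatever $N_0$ and $T_0$ are. Also $\nu_j\le N_0+T/\tau$. Summing a geometric series gives (6) at the times $jT$, and (C1) extends it to all $t$. ∎

The cycles are built from two kinds of phases. Let $t$ be the time since the start of the cycle, and put $x_i=e^{-At}\varepsilon_i$. Without perturbations or switchings,
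$$\dot x_i=e^{-At}Bu_i,\qquad y_i=Ce^{At}(Zx)_i.$$

- In a *measuring phase* on an interval $I$, all inputs vanish. Follower $i$ integrates $G_o^{-1}e^{A^\top t}C^\top y_i$, where $G_o=\int_Ie^{A^\top t}C^\top Ce^{At}dt$. The result is $(Zx)_i$.
- In a *moving phase* on $I$, the controller states are frozen. Follower $i$ applies $u_i=B^\top e^{-A^\top t}G_c^{-1}v_i$, where $G_c=\int_Ie^{-At}BB^\top e^{-A^\top t}dt$. This adds to $x_i$ the vector $v_i$, a chosen linear function of $\eta_i$.

The endpoints of each phase will be fixed multiples of $T$. The Gramians are then entire functions of $T$, and by Assumption 3 they are invertible for $T>0$. Their inverses have at most a pole at $T=0$. So all these gains are bounded by a polynomial in $1/T$ for $T\in(0,1]$.

We can now state the main theorem.

**Theorem 1.** *Consider (1), (2) and (4) under Assumptions 1–3, and let $\theta\in(0,1]$ and $\tau>0$. A linear protocol (3) achieving $(\theta,\tau)$-tracking exists if and only if*
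$$\theta>\omega.$$
*More precisely:*

*(i) If $\theta>\omega$, there is such a protocol that is periodic and does not use the messages $z_i$. If $B=C=I$, there is also a time-invariant one, which uses the messages.*

*(ii) If $\theta\le\omega$, then for every linear protocol (3) and every $\bar h>0$ there is an evolution with $\sup_t\|\varepsilon(t)\|=\infty$. This evolution satisfies (5) with $N_0=1$ and $T_0=5\tau$. Every follower enters it with zero error, and no follower's state jumps.*

**Proof.** *Part (i), periodic protocol.* Take $p(\lambda)=1+\sum_{l=1}^Dp_l\lambda^l$ from Lemma 1. Divide each cycle into $D$ equal rounds. Each round consists of a measuring phase and then a moving phase of the same length.

Let $m^l$ be the stacked result of measurement $l$. Put $f^1=m^1$, and $f^l=m^l-m^1$ for $l\ge2$. Choose the moves so that their sum after round $l<D$ is $f^l$, and their sum after round $D$ is $\sum_lp_lf^l$. Each follower needs only its own measurements for this, so the protocol has the form (3) and does not use $z_i$.

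Consider a cycle without perturbation or switching, starting from $x=x^0$. Then $f^1=Zx^0$. If $f^l=Z^lx^0$ with $l<D$, then $x=x^0+Z^lx^0$ after round $l$, and so $f^{l+1}=Z^{l+1}x^0$. At the end of the cycle $x=p(Z)x^0$, that is,
$$\varepsilon((j+1)T)=\big(p(Z)\otimes e^{AT}\big)\varepsilon(jT). \tag{12}$$

Now cut a general cycle at the phase boundaries and the switchings. This gives at most $2D+\nu_j$ pieces. On each piece, either $u=0$ and $\eta$ integrates $y$, or $\eta$ is frozen and determines $u$. Hence $\|\varepsilon\|+\|\eta\|+H$ grows on each piece by at most a factor polynomial in $1/T$. At a switching it grows by at most $2\mu$. This proves (C1). Condition (C2) follows from (9), (12) and superposition. Lemma 3 now applies.

*Part (i), time-invariant protocol.* Let $B=C=I$. Write $p(\lambda)=\prod_{l=1}^D(1-c_l\lambda)$ with $c_l\in\mathbb C$. By adding factors with $c_l=0$, we may take $D$ as large as we like. Since $D(a^{1/D}-1)\to\ln a$, and likewise for $b$, we can choose $D\ge2$ with
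$$\gamma_0:=1-\theta a^{1/D}-(1-\theta)b^{1/D}>0.$$

Follower $i$ stores complex vectors $\eta_i^1,\dots,\eta_i^{D-1}$ through their real and imaginary parts. Put $\eta_i^0=0$ and $z_i^l=\sum_jZ_{ij}\eta_j^l$. For a gain $\kappa>0$, use
$$u_i=\kappa\operatorname{Re}\big[\eta_i^{D-1}-c_D(y_i+z_i^{D-1})\big],$$
$$\dot\eta_i^l=A\eta_i^l+\kappa\big[\eta_i^{l-1}-\eta_i^l-c_l(y_i+z_i^{l-1})\big]-u_i,\qquad 1\le l<D.$$

In the variables $X^l=\varepsilon+\eta^l$, $0\le l<D$, the closed loop is
$$\dot X=AX+\kappa(R_Z-I)X+(h,\dots,h).$$
Here $X^0$ is real, and $R_Z$ is the real-linear cyclic map
$$(R_ZX)^l=(I-c_lZ)X^{l-1}\quad(l\ge1),\qquad (R_ZX)^0=\operatorname{Re}\big[(I-c_DZ)X^{D-1}\big].$$

A full turn from block $0$ back to block $0$ multiplies by the real matrix $p(Z)$. Each block of $R_Z^kX$ is obtained from a block of $X$ by such turns and fewer than $2D$ further steps. Thus $\|R_Z^k\|\le c'b^{k/D}$ for a constant $c'$. Since $R_Z$ commutes with $A$, the exponential series gives
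$$\|e^{t(A+\kappa(R_Z-I))}\|\le c'e^{t(\|A\|+\kappa(b^{1/D}-1))}.$$
Both bounds hold with $a$ in place of $b$ for $Z\in\mathcal P_s$. After enlarging $c'$, (4) also gives $\|X(t_k)\|\le c'(\|X(t_k^-)\|+\bar\Phi)$. The constant $c'\ge1$ does not depend on $\kappa$.

By (5), the product of these growth factors over $[s,t]$ is at most $c''e^{-\gamma(t-s)}$, with $c''$ independent of the evolution and
$$\gamma=\kappa\gamma_0-\|A\|-\frac{2\ln c'}{\tau}.$$
Choose $\kappa$ so that $\gamma>0$. By (5), the sum $\sum_{t_k\le t}e^{-\gamma(t-t_k)}$ is uniformly bounded. Variation of constants gives (6).

*Part (ii).* Fix a linear protocol, and put $X_i=(\varepsilon_i,\eta_i)$. Between resets the closed loop has the form
$$\dot X=\big(I\otimes M_0(t)+Z\otimes M_1(t)\big)X+(h_i,0)_i, \tag{13}$$
where $M_0,M_1$ do not depend on the network. The reset maps have the same Kronecker form.

We first build one *stage*. It consists of $L$ slots of length $\tau$ and starts at a given multiple of $\tau$. Let $Ax_*=(\alpha+\mathrm i\beta)x_*$, with $\alpha\ge0$ and $\|x_*\|=1$.

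For $\lambda\in\mathbb C^L$, let $Y(t;\lambda)$ be the solution of (13) and its resets for a single complex agent, with $Z$ replaced by the scalar $\lambda_k$ in slot $k$. Its initial state is zero, and its perturbation is $e^{\mathrm i\beta t}x_*$. Let $\Psi(\lambda)$ be the norm of its error component at the end of the stage. Since $Y$ is entire in $\lambda$, $\ln\Psi$ is plurisubharmonic.

At $\lambda=0$ the agent receives nothing, so $\eta$ and $u$ vanish. Hence
$$\Psi(0)=\int_0^{L\tau}e^{\alpha t}dt\ge L\tau.$$
Lemma 2 gives a pattern $\chi$ and a point $\lambda\in\Lambda^L$ with $\Psi(\lambda)\ge L\tau$, where $\lambda_k\in\Lambda_s$ whenever $\chi_k=1$.

We realize these scalars on one network. Given $\delta>0$, choose modes $Z_k\in\mathcal P$ and unit vectors $v_k$ with $\|Z_kv_k-\lambda_kv_k\|\le\delta$. Take $Z_k\in\mathcal P_s$ whenever $\chi_k=1$. On the Cartesian product of their follower sets, define
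$$\widetilde Z_k=I\otimes\cdots\otimes Z_k\otimes\cdots\otimes I,\qquad v=v_1\otimes\cdots\otimes v_L. \tag{14}$$
By Assumption 2, $\widetilde Z_k\in\mathcal P$, and $\widetilde Z_k\in\mathcal P_s$ when $\chi_k=1$. Moreover, $\|v\|=1$ and $\|\widetilde Z_kv-\lambda_kv\|\le\delta$ for every $k$.

Run mode $\widetilde Z_k$ in slot $k$, from the zero state, with perturbation $v\otimes e^{\mathrm i\beta t}x_*$. The function $v\otimes Y(t;\lambda)$ satisfies (13) and the finitely many resets up to errors $O(\delta)$. By Gronwall's inequality, it differs from the true solution by $O(\delta)$. The constants do not depend on the chosen modes, because $\|\widetilde Z_k\|\le\bar z$.

For small $\delta$, the final error therefore has norm at least $2L\tau/3$. The closed loop is real, so we may take either the real or the imaginary part of this solution and scale it by $\bar h$. This gives a real perturbation of norm at most $\bar h$ and a final error of norm at least $\bar hL\tau/3$.

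Finally, choose integers $L_j\to\infty$ with $\sum_j(L_j\theta-\lfloor L_j\theta\rfloor)\le1$. For rational $\theta$, take multiples of its denominator. For irrational $\theta$, use the density of the fractional parts of $L\theta$. Concatenate stages of lengths $L_j$. After each stage its followers leave, and those of the next stage enter with zero error. Then (4) holds and the error is unbounded.

It remains to check (5). Switchings occur only at multiples of $\tau$, so $N_0=1$ suffices. The complete stage $j$ has at least $\lfloor L_j\theta\rfloor$ designated slots. A run of $l$ consecutive slots meets at most two stages incompletely, so it has at least $\theta l-3$ designated slots. An interval $[s,t]$ contains at least $(t-s)/\tau-2$ complete slots. Hence $T_s(s,t)\ge\theta(t-s)-5\tau$. ∎

**Remark 4.** A linear protocol has no effect at $\lambda=0$, and its response is holomorphic in $\lambda$. When $0<\omega<1$, contraction on $\Lambda_s$ must therefore be paid for by expansion elsewhere in $\Lambda$, at the exchange rate $\omega/(1-\omega)$. Memory, messages and time variation cannot improve this rate.

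For unstable agents and time-invariant protocols, a single finite network can already exhibit the failure.

**Corollary 1.** *Under Assumptions 1–3, let $\alpha(A)>0$ and $\tau>0$, and let $\theta\in(0,\omega]$ be rational. Suppose that every point of $\partial\widehat\Lambda_s$, respectively $\partial\widehat\Lambda$, is a limit of eigenvalues of modes in $\mathcal P_s$, respectively $\mathcal P$. Then every time-invariant linear protocol has an exponentially unstable closed loop on some fixed finite set of followers, under a periodic switching signal satisfying (5).*

**Proof.** Choose $L\ge1$ with $L\theta$ an integer. Let $\Psi(\lambda)$ be the spectral radius of
$$e^{\tau(M_0+\lambda_LM_1)}\cdots e^{\tau(M_0+\lambda_1M_1)}.$$
The logarithm of the spectral radius of a holomorphic matrix function is plurisubharmonic (Vesentini, 1968). The matrix $M_0$ is block triangular with $A$ as a diagonal block, so $\Psi(0)>1$.

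Apply Lemma 2. By the maximum principle, move each $\lambda_k$ to $\partial\widehat\Lambda_s$ if $\chi_k=1$, and to $\partial\widehat\Lambda$ otherwise. Then replace it by a nearby eigenvalue of a mode in the corresponding family, keeping $\Psi>1$. Use (14) with exact eigenvectors and repeat the $L$ slots periodically. The monodromy matrix has an eigenvalue of modulus greater than one. The pattern $\chi(\varphi)$ has period $L$, so (5) holds with $N_0=1$ and $T_0=5\tau$. ∎

The next theorem shows that, for cooperative designated modes, the obstruction is due to linearity.

**Theorem 2.** *Let $r=\infty$, and let Assumptions 1 and 3 hold. Suppose that all modes in $\mathcal P_s$ are cooperative and that $0\notin\Lambda_s$, that is, $\bar c:=\sup_{Z\in\mathcal P_s}\|Z^{-1}\|<\infty$. Then, for every $\theta\in(0,1]$ and $\tau>0$, $(\theta,\tau)$-tracking is achieved by a periodic protocol of the form (3) whose reset maps are continuous nonlinear functions of $\zeta_i$.*

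**Proof.** Put $W=I-Z/\bar z$. By (2), the followers can multiply a stored vector by $W$ with one exchange of messages. In every mode, $\|W\|\le2$.

In a designated mode, $W$ is entrywise nonnegative and $W\mathbf 1\le\mathbf 1$. Thus $W^k\mathbf 1$ is nonincreasing in $k$, and
$$kW^k\mathbf 1\le\sum_{j<k}W^j\mathbf 1=\bar zZ^{-1}(I-W^k)\mathbf 1.$$
This gives $\|W^k\|\le\bar z\bar c/k$. Put $k_0=\lceil2\bar z\bar c\rceil$ and $P=lk_0$, where the integer $l\ge1$ is chosen below. Then $\|W^P\|\le2^{-l}$ in every designated mode.

Let $\operatorname{sat}(v,R)$ be the projection of $v$ onto $[-R,R]$. Saturations, absolute values and powers are taken entrywise. Each cycle has three equal parts.

1. A measuring phase produces a vector $m=m^0$.
2. The inputs stay zero. A first reset sets $g=|m|^P$ and $\hat x=0$. Then $P$ successive resets perform
$$\hat x^+=\hat x+\bar z^{-1}\operatorname{sat}\big(m,|g|^{1/P}\big),\qquad m^+=Wm,\qquad g^+=Wg. \tag{15}$$
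3. A moving phase adds $-\hat x$ to $x$.

Whatever switchings and migrations occur, $\|g\|\le2^P\|m^0\|^P$ throughout part 2. So every saturation level is at most $2\|m^0\|$, and
$$\|\hat x\|\le2P\bar z^{-1}\|m^0\|. \tag{16}$$
The measuring and moving phases are estimated as in Theorem 1(i). Together with (16), this proves (C1).

Consider now a cycle without switching, starting from $x=x^0$. Then $m^0=Zx^0+n_1$, and the final value of $x$ is $x^0-\hat x+n_2$. The terms $n_1,n_2$ come from the perturbation. Their norms are at most $\bar h$ times a polynomial in $1/T$. By (16), the first part of (C2) holds with $b=1+2P$.

If the mode is designated, $W^k$ is nonnegative with row sums at most one. Hölder's inequality gives
$$|W^km^0|\le\big(W^k|m^0|^P\big)^{1/P}.$$
So the saturation in (15) is never active, and $\hat x=\bar z^{-1}\sum_{k<P}W^km^0$. It follows that
$$x^0-\hat x=W^Px^0-\bar z^{-1}\sum_{k<P}W^kn_1.$$
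Thus the second part of (C2) holds with $a=2^{-l}$.

For large $l$,
$$a^\theta b^{1-\theta}=2^{-l\theta}(1+2lk_0)^{1-\theta}<1.$$
Fix such an $l$ and apply Lemma 3. ∎

**Remark 5.** The saturation in (15) leaves the contraction in designated modes exponential in $P$, but makes the expansion in all other modes at most linear in $P$. No follower has to identify the mode or the sign of an edge.

**Remark 6.** The positive results concern feasibility. They assume exact signals (2) and unconstrained gains, and the periodic protocols need a common clock. The gains and the constant $c$ in (6) can be large. The networks in Theorem 1(ii) can also be very large, and that result does not cover protocols that differ between followers.

## 4. Examples

**1) Finitely many modes, or undirected modes.** Suppose $0\notin\Lambda_s$. If $\mathcal P$ is finite up to relabelling and replication, then $\Lambda$ is finite. If all modes are symmetric and $r=2$, then $\Lambda\subset\mathbb R$. In both cases (8) gives $\omega=0$. So any positive ratio and any positive ADT suffice for a linear protocol, even if the designated modes themselves contain repelling edges. The finite case is in the spirit of simultaneous stabilization by periodic control (Khargonekar et al., 1985).

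In the simulation of Xue et al. (2025), the sufficient conditions for the static protocol ask for a ratio of $13.15$ and a dwell time of $2.42$. The one designated mode $Z_1$ has characteristic polynomial $(\lambda-1)^3(\lambda-2)$. Hence $p(\lambda)=(1-\lambda)^3(1-\lambda/2)$ satisfies $p(Z_1)=0$, and (9) holds for every $\theta>0$. The four-round protocol of Theorem 1(i), with a short enough cycle, allows both numbers to be replaced by arbitrary positive ones. It uses the same measurements as the static protocol.

**2) Digraphs of bounded degree and depth.** Let $r=\infty$, and fix integers $\Delta\ge2$, $q\ge0$ and $\ell\ge1$.

Let $\mathcal P$ consist of all modes with weights in $\{0,\pm1\}$ in which each follower has at most $\Delta$ positive and at most $q$ negative incoming edges. Edges from the leader are counted, and no connectivity is required. Let $\mathcal P_s$ consist of the cooperative modes in $\mathcal P$ in which every follower is within distance $\ell$ from the leader. Assumptions 1 and 2 hold.

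Let $\rho\in[\Delta-1,\Delta)$ be the positive solution of $(\Delta-1)\sum_{j=1}^\ell\rho^{-j}=1$.

**Proposition 1.** *For these families, $\widehat\Lambda_s=\mathbb D(\Delta,\rho)$ and $\widehat\Lambda=\mathbb D(\Delta-q,\Delta+q)$. If $q=0$, then $\omega=0$. If $q\ge1$, then*
$$\frac{\omega}{1-\omega}=\frac{\int_{-2q}^0dx/Q(x)}{\int_0^{\Delta-\rho}dx/Q(x)},\qquad Q(x)=(\Delta-x)^2+\frac{\Delta^2+2\Delta q-\rho^2}{q}(\Delta-x)+\rho^2. \tag{17}$$
*For fixed $\Delta$ and $q\ge1$,*
$$\frac\omega{1-\omega}\sim\frac{2q\,\Delta^{\ell+1}}{(\Delta+q)(\Delta-1)}\qquad(\ell\to\infty). \tag{18}$$

**Proof.** *The inner disc.* Put $x_j=(\Delta-1)\sum_{l=1}^j\rho^{-l}$. Then $0=x_0<x_1<\dots<x_\ell=1$ and $\rho x_j=x_{j-1}+\Delta-1$.

For $Z\in\mathcal P_s$, the matrix $\Delta I-Z$ is nonnegative, with row sums $\Delta-d_i$. Set $v_i=x_j$ when follower $i$ is at distance $j$ from the leader. Such a follower has an in-neighbour at distance $j-1$. Hence
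$$((\Delta I-Z)v)_i\le x_{j-1}+\Delta-1=\rho v_i.$$
So $\|(\Delta I-Z)^k\|\le\rho^k/x_1$, and (7) gives $\Lambda_s\subseteq\mathbb D(\Delta,\rho)$.

Conversely, take followers $(j,m,c)$ with $1\le j\le\ell$, $m\in\mathbb Z_n$ and $1\le c<\Delta$, where $n\ge2$. Give $(j,m,c)$ a positive edge from $(j-1,m+1,c)$, read as the leader if $j=1$. Give it also positive edges from all $\Delta-1$ followers $(\ell,m+1,c')$. This mode is in $\mathcal P_s$. If $\zeta^n=1$, the vector with entries $\zeta^mx_j$ is an eigenvector with eigenvalue $\Delta-\rho\zeta$. As $n$ varies, these eigenvalues are dense in the boundary circle.

*The outer disc.* Consider a follower with $k_+$ positive and $k_-$ negative incoming edges. Its row of $Z-(\Delta-q)I$ has absolute sum at most
$$(\Delta-k_+)+(q-k_-)+k_++k_-=\Delta+q.$$
So $\Lambda\subseteq\mathbb D(\Delta-q,\Delta+q)$.

Conversely, take followers $(m,c)$ with $m\in\mathbb Z_{2n}$ and $1\le c\le\max(\Delta,q)$, where $n\ge2$. Give $(m,c)$ positive edges from $(m+1,c')$ for $c'\le\Delta$, and negative edges from $(m+1+n,c')$ for $c'\le q$. If $\zeta^n=-1$, the vector with entries $\zeta^m$ has eigenvalue $\Delta-q-(\Delta+q)\zeta$. These eigenvalues are again dense in the boundary circle.

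*The harmonic measure.* Brownian motion started on a circle almost surely leaves the closed disc immediately. For $q=0$ the origin is on the outer circle and outside the inner disc, so (8) gives $\omega=0$. For $q\ge1$ the origin lies between the circles, and $\omega$ is the probability of hitting the inner one first.

The middle coefficient of $Q$ exceeds $2\rho$, because $\rho<\Delta$. So $Q$ has real roots $\Delta<\lambda_-<\lambda_+$. The identities $Q(\Delta)=\rho^2$ and $Q(\Delta-q)=(\Delta+q)^2$ say that these roots are inverse points for both circles. Therefore
$$G(\lambda)=\ln\left|\frac{\lambda-\lambda_-}{\lambda-\lambda_+}\right|$$
is harmonic between the circles and constant on each. It follows that
$$G(0)=\omega\,G(\Delta-\rho)+(1-\omega)\,G(-2q).$$
On $[-2q,\Delta-\rho]$ we have $G'=(\lambda_--\lambda_+)/Q$, which gives (17).

The equation for $\rho$ implies $\Delta-\rho=(\Delta-1)\rho^{-\ell}$. Since $\rho$ increases with $\ell$ and exceeds $1$ for $\ell\ge2$, this gap is exponentially small. Hence $\rho^\ell\sim\Delta^\ell$ and $Q(x)\to(2\Delta-x)^2$. The numerator in (17) tends to $q/(2\Delta(\Delta+q))$. The denominator is asymptotic to $(\Delta-\rho)/(4\Delta^2)$. This proves (18). ∎

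For $\Delta=3$, $\ell=5$ and $q=1$, formula (17) gives a critical ratio of about $179$, so $1-\omega\approx0.0055$. If the non-designated modes may be active 0.6% of the time, every linear protocol (3) fails, although each follower has at most one repelling edge. The proof above also verifies the eigenvalue hypothesis of Corollary 1.

Since $0\notin\Lambda_s$, Theorem 2 applies to the same families and handles every positive ratio. So does a linear protocol when $q=0$, that is, when links can be lost but never repel.

## 5. Conclusion

For identical controllable and observable agents that are not asymptotically stable, and bounded mode families closed under relabelling and replication, we have determined the activation time that identical linear protocols need. The critical fraction is the harmonic measure $\omega$, and tracking fails at the critical value itself whenever that value is positive. With finitely many modes and invertible designated modes, a dynamic protocol removes the ratio condition. On directed networks of unbounded size the condition can be a real obstruction, and the required ratio can grow exponentially with the depth. In the maximum norm, a nonlinear protocol removes this obstruction for cooperative, uniformly invertible designated modes. Whether it can also be removed in the Euclidean norm is left open.
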